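# The Price of Inflation: 3D Point-Cloud Computation with 2D Image Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

An image ConvNet becomes a point-cloud model by *inflation*, which repeats each 2D filter along the vertical axis. An inflated filter cannot tell a voxel above from a voxel below. Yet Image2Point found that a stack of such filters, placed behind one 3D input layer, competes with ordinary 3D networks. We determine what inflation costs. Inflated networks reproduce every stride-one 3D sparse ConvNet exactly, with a constant factor more channels, but they need extra depth. For targets with $L\ge2$ layers of $3\times3\times3$ filters, on clouds $H\ge3$ voxels tall, the optimal depth is **exactly $L+\lceil H/2\rceil-2$**. Inflating along two axes saves no layer, while inflating along all three brings the depth down to $L$. The 3D input layer can be replaced by a single fixed Prewitt filter, at depth $L+H$. We also show what remains of the obstruction when the network has downsampling or coordinate inputs. Finally, the same exact threshold holds for almost all weights of a wide frozen model in which only the input, output, and normalization layers are tuned.

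## 1 Introduction

Pretrained image models are plentiful, and pretrained point-cloud models are much scarcer. Xu et al. [1] showed that the former can stand in for the latter. They inflate [2] the filters of a 2D ResNet, run them as sparse convolutions on a voxelized cloud, and finetune only the input, output, and batch normalization layers. This scheme, FIP-IO+BN, reaches 90.8% accuracy on ModelNet.

The filters of FIP-IO+BN stay inflated throughout training. Each one adds up three vertically adjacent voxels before doing anything else, so only the input layer ever observes vertical order. The explanation offered in [1] is statistical and treats the backbone as an abstract feature map. It leaves a more basic question untouched: *can a network of inflated filters compute what a 3D network computes, and at what depth?*

We show that it can, and that the cost is an additive delay. With one or two inflation axes, certain local patterns remain unreadable until a signal arrives from the boundary of the cloud. After that, every 3D layer costs one inflated layer. With three axes there is no delay.

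Table 1 gives the optimal depths. Here $r$ is the number of unconstrained 3D layers allowed, and the classifier of [1] has $r=1$. The lower bounds hold for all widths, weights, and nonlinearities.

| Inflation axes | $r=0$ | $1\le r<L$ |
|---|---|---|
| one | impossible | $L+\max\{0,k-r\}$ |
| two | $\Theta(L+H)$ | $L+\max\{0,k-r\}$ |
| three | $\Theta(L+H)$ | $L$ |

**Table 1.** Optimal depth for reproducing all $L$-layer 3D sparse ConvNets on clouds of height at most $H$, where $H\ge2$ and $k=\lfloor (H-1)/2\rfloor$.

## 2 Related Work

### 2.1 Converting 2D Filters to 3D

**Inflation** was used for video in [2] and combined with sparse convolution [3] in [1], whose ablation compares the three axes one at a time. **ACS convolution** [4] divides the channels among three orientations, using planar filters. Our three-axis layer borrows this division and applies it to inflated filters. These methods were evaluated empirically; see [5] for a recent survey. We know of no earlier simulation theorem or depth lower bound for inflated sparse networks.

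### 2.2 Tuning Normalization Layers

The closest theoretical results are those of Giannou et al. [6] for fully connected networks and Burkholz [7] for ConvNets. They reproduce a target by **tuning only the normalization layers** of a larger random network. Their frozen weights are not tied by inflation, and a constant factor in depth suffices. We show that no depth independent of $H$ suffices once the weights are tied. We use their technique in Section 5.

### 2.3 Message Passing and Discrete Tomography

Networks that sum over neighbors are limited by **color refinement** [8, 9]. On general graphs they are strictly weaker than networks with **port numbers**, which identify the sender of each message [11, 12]. In that language, we find the exact time needed to recover ports on voxel sets. Our lower bounds follow the indistinguishability method of Angluin [10].

From **discrete tomography** we take the alternating square that row and column sums cannot detect [13], and the idea of solving line sums one unknown at a time, as in [14]. Our Prewitt feature is a **Laplacian coordinate** [15]. Geometry is usually recovered from these coordinates by a global linear solve, and we show that integrality makes the recovery local.

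## 3 Inflated Networks as Point-Cloud Models

**Clouds and targets.** A cloud is a finite set $V\subset\mathbb Z^3$ with features $h_0:V\to[-1,1]^c$, whose first channel is $1$. All features are extended by zero outside $V$, so this channel is the occupancy $o$. The cloud has *height at most $H$* if its $z$-coordinates lie among $H$ consecutive integers.

Let $N=\{-1,0,1\}^3$ and $\sigma(t)=\max\{t,0\}$. Sparse convolution is
$$(K\star h)(v)=\sum_{d\in N}K(d)\,h(v+d),\qquad v\in V.$$
A *target* with $L$ layers and width $w$ computes $h_l=\sigma(K_l\star h_{l-1}+b_l)$ on $V$ for $l=1,\dots,L$. Its filters are arbitrary, and each of $h_0,\dots,h_L$ has at most $w$ channels.

**Inflated layers.** A filter is *inflated along an axis* if $K(d)$ does not depend on that coordinate of $d$. A *layer* computes
$$h'(v)=\Phi\big(h(v),(K\star h)(v)\big),\qquad v\in V. \tag{1}$$
For a set of axes $A$, the layer is *$A$-inflated* if each output channel of $K$ is inflated along some axis in $A$. It is *free* if $K$ is unconstrained. We always assume $z\in A$.

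The pointwise map $\Phi$ accounts for $1\times1$ convolutions, skip connections, activations, and inference-mode batch normalization. It is a ReLU network in our constructions and an arbitrary function in our lower bounds. *Depth* counts the layers (1), that is, the spatial convolutions.

**The quantity of interest.** Let $D_A(L,r,H)$ be the least depth at which every $L$-layer target can be reproduced, at every voxel of every cloud of height at most $H$. The network may have up to $r$ free layers, in any positions, and all its other layers are $A$-inflated. Throughout, $k=\lfloor(H-1)/2\rfloor$.

**A note on strides and coordinates.** This definition uses stride one and does not assume that coordinates are among the input features. Section 4.4 treats both variations.

## 4 Theoretical Evaluation

We ask four questions: **(1)** Can an inflated model reproduce every 3D model? **(2)** Can a third axis remove the delay? **(3)** Can we do without the 3D input layer? **(4)** Can downsampling or coordinates remove the obstruction? The proofs are in Appendix B.

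### 4.1 Can an inflated model reproduce every 3D model?

**Theorem 1.** *Let $|A|\le2$ and $1\le r<L$. Then*
$$D_A(L,r,H)=L+\max\{0,k-r\}.$$
*The upper bound uses only the axis $z$. For a target of width $w$, each $\Phi$ has width $O(w)$ and depth $O(1)$, with absolute constants. Conversely, there are a width-one target and two clouds such that every shallower network errs by at least $1/2$ at some voxel of one of them.*

Taking $r=1$ gives the formula in the abstract. A two-layer 3D network on clouds of height 100 can thus require depth 50. Each additional free layer saves only one layer, wherever it is placed, until all $L$ layers are free.

**Theoretical idea.** Two neighboring columns of voxels can agree on heights modulo 3 by counting from the nearest gap that they share. A voxel then writes its message into one of three channel groups according to its count, so that vertical summation no longer mixes messages. Counting from both ends takes half the height. The lower bound uses a crystal in which no faster method exists.

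The construction only waits for the nearest shared gap, so sparsity helps. A surface with one voxel per vertical line has no delay. If each voxel of an $n$-voxel cloud is dropped independently with probability $\varepsilon$, a delay of $\lceil\varepsilon^{-2}\log(9n/\delta)\rceil$ suffices on the thinned cloud with probability at least $1-\delta$.

### 4.2 Can a third axis remove the delay?

Theorem 1 shows that a second axis brings no gain in the worst case. Even with three axes, the inflated filters span only 19 of the 27 dimensions of $3\times3\times3$ filters. Nevertheless, the delay disappears.

**Theorem 2.** *If $A=\{x,y,z\}$ and $r\ge1$, then $D_A(L,r,H)=L$. One network works for all heights, and each $\Phi$ has width $O(w)$ and depth $O(1)$.*

Here every voxel carries the features of its whole neighborhood. Adjacent neighborhoods overlap, and the overlap supplies the missing equations. If each layer must use a single axis, cycling through $x,y,z$ collects the same sums in three layers and gives depth $3L-2$.

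### 4.3 Can we do without the 3D input layer?

Consider the Prewitt edge filter of the $yz$-plane, inflated along $x$ and applied to the occupancy:
$$s(v)=\sum_{d\in N}d_3\,o(v+d). \tag{2}$$

**Theorem 3.** *For $H\ge2$ we have $D_{\{z\}}(L,0,H)=\infty$. If $|A|\ge2$, then*
$$\max\{L,k+1\}\le D_A(L,0,H)\le L+H.$$
*In the upper bound, the filter (2) is used once, and every other filter is inflated along $z$.*

One fixed filter is therefore enough for universality. The depth does not depend on the horizontal size or the graph diameter of the cloud, although the width of this construction depends on $H$. If two clouds looked alike to the network, their height difference would behave like an integer-valued harmonic function. Once such a function starts to increase, it must keep increasing by at least one per step, and a cloud of bounded height has no room for that.

### 4.4 Can downsampling or coordinates remove the obstruction?

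A *stride-two* layer replaces $V$ by $\{\lfloor v/2\rfloor:v\in V\}$ and computes
$$h'(u)=\Phi\Big(h(2u),\sum_{d\in N}K(d)h(2u+d)\Big).$$
An *inflated classifier* has one free stride-one layer, then $\{z\}$-inflated layers of stride one or two, then global average pooling. This is the form of the classifier in [1].

Let $S$ be its total stride. Let $R$ be its receptive radius, namely the sum over all layers of the product of the preceding strides.

**Theorem 4.** *For every $R$ and $S$, there are two clouds of height less than $2R+6S$ that receive the same embedding from every inflated classifier with these parameters. A two-layer target followed by average pooling separates them.*

Downsampling enlarges the receptive field quickly. However, that field must still span essentially the whole height to match a 3D network of receptive radius two.

Coordinate inputs, which [1] uses on ModelNet and SemanticKITTI, allow depth $L$, since $z\bmod3$ can then be computed pointwise. The cost moves from depth to sensitivity.

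**Proposition 5.** *In the setting of Theorem 1, add the channels $v/H$ to the two clouds. Suppose a network of depth $D$, with $L\le D<L+k-r$, has error at most $1/4$ on both. If its outputs are $\Lambda$-Lipschitz in the added channels, in the supremum norm, then $\Lambda D\ge H/4$.*

## 5 Frozen Weights and Neural Collapse

So far we have chosen the inflated filters, whereas FIP-IO+BN inherits them. Consider a model with a 3D input convolution and $D-1$ convolutions inflated along $z$, each of the latter with a $1\times1$ shortcut. After each of these $D$ convolutions come $C$ further $1\times1$ convolutions. Every step has $M$ channels and ends with batch normalization and ReLU. Only the input convolution, a linear output layer, and the normalization scales and shifts are trainable.

**Corollary 6.** *There is an absolute constant $C$ such that the following holds for $L\ge2$, $H\ge3$, $M\ge Cw^2$, and Lebesgue-almost all frozen weights. The model can reproduce every $L$-layer target of width $w$ on all clouds of height at most $H$ if and only if*
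$$D\ge L+\lceil H/2\rceil-2.$$
*The necessity holds for all frozen weights.*

Following [16], the analysis in [1] measures transfer by the class-distance normalized variance (CDNV). This is the mean within-class variance of the embeddings divided by the squared distance between the class means.

Take the two clouds of Theorem 4 as two equally likely classes. A two-layer 3D network has CDNV zero. For the inflated classifier, the class means coincide and every head has error $1/2$, however strongly the model collapsed on images. This is consistent with the bounds in [1], which also assume that the two modalities are similar. It identifies a failure that no choice of pretraining can repair.

## 6 Conclusions

We determined the depth at which inflated image filters reproduce 3D sparse ConvNets. Behind a 3D input layer, one or two inflation axes cost about half the height of the cloud, and three axes cost no depth. These are worst-case statements about representation. The width constants are large, and we make no claim that training finds our constructions. The results suggest an experiment that needs no new parameters: inflate different channels of a pretrained model along different axes.

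## A Problem Setup

**Notation.** We write $\mathbb I$ for the indicator, $z(v)$ for the height of $v$, and $e_x,e_y,e_z$ for the unit vectors. For a horizontal offset $a\in\{-1,0,1\}^2$, the vertical *line sum* is
$$\Sigma_af(v)=\sum_{j=-1}^{1}f\big(v+(a,j)\big).$$
The convolutions inflated along $z$ are exactly the linear functions of these nine sums. The same holds for the other axes.

**Locality.** A *step* joins two occupied voxels whose difference lies in $N$. By induction, the output at $v$ of a stride-one network of depth $D$ depends only on the part of the cloud within $D$ steps of $v$.

For offsets $d^1,\dots,d^L\in N$, the *path target* starts from $o$ and computes $h_l(v)=\sigma(h_{l-1}(v+d^{L+1-l}))$. It outputs $1$ at $v$ if the path from $v$ with these steps stays in $V$, and $0$ otherwise.

Apply the path target with all steps $e_x$ to horizontal segments of $L$ and $L+1$ voxels. A network of depth below $L$ has the same output at their left ends, so it errs by at least $1/2$ on one of them. Hence $D_A(L,r,H)\ge L$ always.

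**Pointwise operations.** A ReLU network can copy a number, since $t=\sigma(t)-\sigma(-t)$, and it can compute any function on a finite set. It can also multiply a number $|t|\le B$ by a bit $b$:
$$bt=\sigma\big(t+B(2b-1)\big)-Bb.$$
The features of a fixed target are bounded uniformly over all clouds. Thus a bounded number of bits can select among a bounded number of linear maps on $O(w)$ channels, using width $O(w)$ and depth $O(1)$. Whenever a layer takes line sums of products with bits, the preceding $\Phi$ prepares those products.

**Patches.** The *patch* of a feature $f$ is $P_f(v)=(f(v+d))_{d\in N}$ for $v\in V$, and zero elsewhere. Suppose each voxel holds $P_f$ and $P_o$. We say that a layer *decodes* if it gives every $v\in V$ all the patches $P_f(v+d)$, $d\in N$.

With $f=h_{l-1}$, the voxel can then compute
$$h_l(v+d)=o(v+d)\,\sigma\Big(\sum_{e\in N}K_l(e)\,P_f(v+d)_e+b_l\Big).$$
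A decoding layer therefore advances $P_{h_{l-1}}$ to $P_{h_l}$. Starting with $r$ free layers provides $P_o$ and $P_{h_{r-1}}$, and $h_L$ is a pointwise function of $P_{h_{L-1}}$. So **$r$ free layers and $L-r$ decoding layers reproduce the target.**

## B Theoretical Results

### B.1 Proof of Theorem 1: Upper Bound

**Levels.** Fix $v\in V$ and a horizontal offset $a$. Call a height *occupied* if $V$ has a voxel at that height in the column of $v$ or in the column of $v+(a,0)$. Let $[z_-,z_+]$ be the maximal interval of occupied heights containing $z(v)$, and put
$$\ell_a(v)=z(v)-z_-,\qquad \bar\ell_a(v)=z_+-z(v).$$
Their sum is at most $H-1$, so
$$\min\{\ell_a(v),\bar\ell_a(v)\}\le k. \tag{3}$$
For $|j|\le1$, each of the following holds whenever the voxel on its left is occupied:
$$\ell_a\big(v+(0,0,j)\big)=\ell_a(v)+j,\qquad \ell_{-a}\big(v+(a,j)\big)=\ell_a(v)+j. \tag{4}$$

**Counting.** We arrange that after layer $t\ge1$ each voxel holds the bits
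$$\chi^t_{a,i}(v)=\mathbb I\big[\ell_a(v)<t,\ \ell_a(v)\equiv i \pmod 3\big].$$
The first layer is free, and $P_o(v)$ shows whether $\ell_a(v)=0$. This gives the bits for $t=1$.

Let $\chi^t_a=\sum_i\chi^t_{a,i}$. For $t\ge1$,
$$\ell_a(v)\le t\iff \Sigma_0\chi^t_a(v)+\Sigma_a\chi^t_{-a}(v)>0.$$
Indeed, if $\ell_a(v)=0$, then $v$ itself contributes. If $1\le\ell_a(v)\le t$, then a voxel one height below contributes, by (4). If $\ell_a(v)>t$, then every voxel in the sums has level at least $t$, and none contributes.

The sum is an integer between 0 and 6. Layer $t+1$ can therefore find the voxels with $\ell_a(v)=t$ and set their bit $i=t\bmod3$. The same procedure runs in parallel for $\bar\ell_a$.

**Decoding.** We claim that a $\{z\}$-inflated layer in position $t+1$ can decode whenever $t\ge\max\{k,1\}$.

Fix $v$ and $a$. Write $u_j=v+(a,j)$ and $P_j=P_f(u_j)$. By (3), either $\ell_a(v)\le t$ or $\bar\ell_a(v)\le t$. The bits computed in this layer tell $v$ which holds, and give the corresponding residue. The two cases are mirror images, so assume the first.

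Let $i\equiv\ell_a(v)-1\pmod3$. By (4), $u_{-1}$ has its bit $\chi^t_{-a,i}$ set if it is occupied, while $u_0$ and $u_1$ do not. Hence
$$P_{-1}=\Sigma_a\big(\chi^t_{-a,i}P_f\big)(v),\qquad P_0+P_1=\Sigma_aP_f(v)-P_{-1}.$$
It remains to separate $P_0$ from $P_1$. The patch $P_o(v)$ tells which of three cases applies.

1. *One of $u_0,u_1$ is empty.* Its patch is zero, and the other patch equals the sum.

2. *Both are occupied and $u_{-1}$ is empty.* Then $u_1$ is the only occupied voxel among the three that has an occupied voxel directly below it. Thus $P_1=\Sigma_a\big(o(\cdot-e_z)P_f\big)(v)$.

3. *All three are occupied.* Let $F_j$ be the horizontal $3\times3$ slice of $f$ centered at $u_j$, so that $P_j=(F_{j-1},F_j,F_{j+1})$. The patch $P_{-1}$ contains $F_{-1}$ and $F_0$. The sum $P_0+P_1$ contains $F_0+F_1$ and $F_1+F_2$. Two subtractions give $F_1$ and $F_2$.

This proves the claim. In every case a bounded number of bits selects a linear map, so $\Phi$ has the stated size.

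**The network.** Use $r$ free layers first, and copy the patches forward until layer $\max\{r,k\}$. Then apply $L-r$ decoding layers. Counting runs throughout. The depth is
$$\max\{r,k\}+L-r=L+\max\{0,k-r\}.\qquad\square$$

**The remarks in Section 4.1.** The height entered only through (3). With one voxel per column, (3) holds with $k=0$. After random thinning, the heights of a pair of columns are unoccupied independently, each with probability at least $\varepsilon^2$. A union bound over $v$ and $a$ shows that (3) fails for a given $k$ with probability at most $9n(1-\varepsilon^2)^{k+1}$.

### B.2 Proof of Theorem 1: Lower Bound

Appendix A gives the bound $L$, so assume $k>r$. By symmetry and inclusion, it suffices to treat $A=\{x,z\}$. Put $m=L-r-1\ge0$.

**Two infinite clouds.** Let $Y$ be the union of a slab and a family of rods:
$$\{(x,y,z):0\le y\le r+1,\ x\equiv y\equiv z \pmod 2\},$$
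$$\{(x,y,z):-m\le y<0,\ x,z\text{ even}\}.$$
For $\varphi\in\{0,1\}$ and $v=(x,y,z)\in Y$, let
$$\kappa(v)=\frac{x-z}{2}+\varphi \pmod 2.$$
Obtain $X^\varphi$ from $Y$ by deleting the sites with $y=r+1$ and $\kappa=1$. The only input feature is occupancy.

**Claim.** *After any initial sequence of layers containing $j\le r$ free layers, the zero-extended feature at $v\in Y$ has the form $g(y,\kappa(v))$. The function $g$ is independent of $\varphi$, and $g(y,0)=g(y,1)$ for $y\le r-j$.*

The claim holds for the input. For $v\in Y$, the set of offsets $d\in N$ with $v+d\in Y$ depends only on $y$. Moreover,
$$\kappa(v+d)=\kappa(v)+(d_1-d_3)/2,$$
and occupancy is a function of $(y,\kappa)$. So every layer preserves the form $g(y,\kappa)$, with $g$ independent of $\varphi$.

A voxel with $y\le r-j-1$ sees only planes on which $g$ does not depend on $\kappa$. Its new feature therefore does not depend on $\kappa$. This proves the inductive step for a free layer.

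For an inflated layer we must also treat $y=r-j\ge0$. Lines parallel to $x$ or $z$ stay in a plane of constant $y$, and only the plane $y+1$ can carry a dependence on $\kappa$. In that plane the voxel sees the four sites at offsets $(\pm1,1,\pm1)$. A line parallel to $x$ or $z$ contains either none of them, or two with opposite $\kappa$. Its sum is $0$ or $g(y+1,0)+g(y+1,1)$, regardless of $\kappa(v)$. This proves the claim.

In particular, the output at $p=(0,-m,0)$ is the same on $X^0$ and $X^1$, at every depth.

**Truncation.** Let $V^\varphi$ be the part of $X^\varphi$ with $|x|,|z|\le k$. Its height is at most $2k+1\le H$.

A path from $p$ needs $m$ steps to reach the origin along its rod, and at least $k+1$ more to leave $V^\varphi$. By locality, a network of depth at most $m+k=L+k-r-1$ has the same output at $p$ on $V^\varphi$ as on $X^\varphi$. Its outputs at $p$ on $V^0$ and $V^1$ are therefore equal.

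Now take the path target with $m$ steps $e_y$, followed by $r+1$ steps alternating between $(1,1,1)$ and $(-1,1,-1)$. It has $L$ layers. Starting from $p$, the path stays in $Y$ with $x=z\in\{0,1\}$ and ends in the plane $y=r+1$. Its last site is present exactly when $\varphi=0$. The target values are $1$ and $0$, so the network errs by at least $1/2$ on one of the clouds. $\square$

### B.3 Proof of Theorem 2

By Appendix A, it suffices to show that a three-axis layer can always decode. Fix $v\in V$. For $d,e\in N$, the unknowns are
$$Q(d,e)=P_f(v+d)_e=o(v+d)\,f(v+d+e).$$
For each $e$, the layer provides the sum of $Q(\cdot,e)$ along every axis-parallel line of $N$. We recover $Q(d,e)$ by induction on
$$\nu(d,e)=\#\{i:|d_i+e_i|=2\}.$$

If $\nu(d,e)=0$, then $d+e\in N$, and $Q(d,e)$ is obtained from $P_o(v)$ and $P_f(v)$.

Otherwise choose $i$ with $d_i=e_i=\pm1$. Let $d'$ and $d''$ be the other two points on the line through $d$ along axis $i$. They satisfy $|d'_i+e_i|\le1$ and $|d''_i+e_i|\le1$, and their other coordinates agree with those of $d$. Both have smaller $\nu$. Subtracting $Q(d',e)$ and $Q(d'',e)$ from the line sum gives $Q(d,e)$.

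After the initial products with occupancy bits, this is one fixed linear map on $O(w)$ numbers. $\square$

### B.4 Proof of Theorem 3

**One axis.** Compare the clouds $\{0,(1,0,0)\}$ and $\{0,(1,0,1)\}$. In both, each voxel sees the other at the same horizontal offset. By induction, corresponding voxels have equal features in every $\{z\}$-inflated network. The target $o(v+e_x)$, padded with identity layers, distinguishes the clouds at the origin.

**Lower bound.** The bound $L$ is known, so assume $k\ge1$ and allow all three axes. Let
$$F=\{(x,y,z)\in(2\mathbb Z)^3:x+y+z\equiv0\pmod4\},\qquad X=F\cup\big(F+(1,1,1)\big).$$
Every voxel of $X$ or $-X$ has four neighbors. They lie at the corners $d\in\{\pm1\}^3$ with one fixed value of $d_1d_2d_3$. For either value, each edge of the cube contains exactly one of them.

The number of occupied sites on a given line of the window is therefore the same at all voxels of both clouds. By induction, all these voxels share one feature after every layer.

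Restrict both clouds to $[-k,k]^3$. At depth at most $k$, the outputs at the origin remain equal. The target $o(v+(1,1,1))$, padded with identity layers, takes the values $1$ and $0$ there.

**Upper bound.** Define colors as follows. Let $c_0(v)=s(v)$. Let $c_{t+1}(v)$ consist of $c_t(v)$ and, for each horizontal offset $a$, the multiset of colors $c_t$ of the occupied voxels $v+(a,j)$, $|j|\le1$.

For each $t$ there are finitely many possible colors. With one-hot encodings, the multisets are vertical line sums. Hence layer $t+1$ can compute $c_t$, and only the first layer uses (2).

**Lemma 7.** *Let $v$ and $v'$ be voxels of two clouds, possibly the same, of height at most $H$. Let $u=v+(a,j)$ and $u'=v'+(a,j')$ be occupied neighbors. If $c_H(v)=c_H(v')$ and $c_{H-1}(u)=c_{H-1}(u')$, then $j=j'$.*

*Proof.* Consider pairs $\pi=(q,q')$ with one voxel from each cloud. Put $\Delta(\pi)=z(q)-z(q')$, and call $\pi$ *$t$-matched* if $c_t(q)=c_t(q')$. A $t$-matched pair is also matched at every earlier time.

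Suppose $\pi$ is $t$-matched with $t\ge1$. Then there is a bijection between the occupied sites of $q+N$ and $q'+N$ that preserves horizontal offsets and $c_{t-1}$. We may require it to contain any one given pair of sites with equal horizontal offsets and equal $c_{t-1}$. Summing over the pairs $\pi'$ of the bijection gives
$$\sum_{\pi'}\big(\Delta(\pi')-\Delta(\pi)\big)=s(q)-s(q')=0. \tag{5}$$

Suppose $j>j'$; the opposite case is symmetric. Put $\pi_0=(v,v')$ and $\pi_1=(u,u')$, so that $\Delta(\pi_1)>\Delta(\pi_0)$. We extend this to a chain in which $\pi_i$ is $(H-i)$-matched and $\Delta$ strictly increases.

Given $\pi_i$ with $1\le i<H$, choose a bijection at $\pi_i$ that contains $\pi_{i-1}$. This is allowed, because the two voxels of $\pi_{i-1}$ have equal horizontal offsets from those of $\pi_i$ and are $(H-i-1)$-matched. The pair $\pi_{i-1}$ contributes a negative term to (5). Some other pair contributes a positive term, and we take it as $\pi_{i+1}$.

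Likewise, a bijection at $\pi_0$ that contains $\pi_1$ also contains an $(H-1)$-matched pair $\pi_{-1}$ with $\Delta(\pi_{-1})<\Delta(\pi_0)$. The same argument continues downward to $\pi_{-H}$.

Since $\Delta$ is integer-valued, $\Delta(\pi_H)-\Delta(\pi_{-H})\ge2H$. But heights vary by at most $H-1$ in each cloud, so this difference is at most $2(H-1)$, a contradiction. $\square$

By the lemma, the vertical offset of a neighbor $u$ is a function $J(c_H(v),a,c_{H-1}(u))$, common to all clouds of height at most $H$. For any feature $f$,
$$f\big(v+(a,j)\big)=\sum_{c\,:\,J(c_H(v),a,c)=j}\Sigma_a\big(\mathbb I[c_{H-1}=c]\,f\big)(v).$$
Layer $H$ provides $c_{H-1}$. Layer $H+1$ computes $c_H$ and can apply this formula within the same $\Phi$. Each of the layers $H+1,\dots,H+L$ therefore reads all 27 sites separately and evaluates one target layer. $\square$

### B.5 Proof of Theorem 4

**Infinite walls.** For $\varphi\in\{0,1\}$, let $W^\varphi$ consist of four columns in the plane $y=0$:

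- the columns $x=1$ and $x=2$ are full;
- the column $x=0$ omits the heights $z\equiv0\pmod3$;
- the column $x=3$ omits the heights $z\equiv\varphi\pmod3$.

We claim that after each layer, at cumulative stride $S'$, the zero-extended features of each column have the form
$$z\mapsto g\big((S'z-\psi)\bmod3\big).$$
Here $g$ depends on the column but not on $\varphi$. Each column uses either $\psi=0$ in both walls or $\psi=\varphi$ in both walls.

After the free layer this holds with $\psi=0$ for $x=0,1$ and $\psi=\varphi$ for $x=2,3$, since no window meets both outer columns.

In an inflated layer, $S'$ is invertible modulo 3, so every vertical line sum equals $g(0)+g(1)+g(2)$ for the column concerned. The other argument of $\Phi$ comes from a single column, whose $\psi$ the output inherits. Before the first stride, occupancy has the same form with the same $\psi$. After it, every nonempty column is full. This proves the claim.

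Consequently, the sum $G$ of the final features over three consecutive output heights does not depend on $\varphi$ or on the chosen heights.

**Finite walls.** Let $W^\varphi_n$ be the part of $W^\varphi$ with $0\le z<n$, and let $T^\varphi(n)$ be the sum of its final features. Take $n$ to be the least multiple of $3S$ with $n\ge2R$.

The presence and the feature of an output site $u$ depend only on the input in $Su+[-R,R]^3$. Write $\zeta=S\,z(u)$, and compare $W^\varphi_n$ with $W^\varphi_{n+3S}$.

- Sites with $\zeta<n-R$ have the same outputs in both.
- A site of the shorter wall with $\zeta\ge n-R$ has the same output as the site at $\zeta+3S$ in the taller wall. Neither sees below height zero, and the shift preserves both the pattern and the strides.
- The remaining sites of the taller wall have $n-R\le\zeta<n-R+3S$. They fill three consecutive output heights and see exactly what they would see in $W^\varphi$.

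Hence $T^\varphi(n+3S)=T^\varphi(n)+G$.

**The two clouds.** Form one cloud from $W^0_{n+3S}$ and $W^1_n$, and another from $W^0_n$ and $W^1_{n+3S}$. In each, translate the second wall along $y$ by a multiple of $S$ greater than $2R$.

Both clouds have height $n+3S<2R+6S$. They have equally many output voxels, and both have feature sum $T^0(n)+T^1(n)+G$. Their pooled embeddings coincide.

Finally, let a first target layer compute $\alpha(v)=\sigma(1-o(v-e_x))$ and $\beta(v)=\sigma(1-o(v+e_x))$ on the cloud. The second layer $\sigma(\alpha(v)+\beta(v+e_x)-1)$ marks the left end of each run of exactly two voxels along $x$. Such a run occurs at every third height of $W^0$ and nowhere in $W^1$. The two clouds have equally many voxels, and their counts are $n/3+S$ and $n/3$. $\square$

### B.6 Proof of Proposition 5

Use $V^0$, $V^1$, and $p$ from Appendix B.2. A voxel within $D$ steps of $p$ has $|x|,|z|\le D$ and $|y|\le L\le D$. Setting the added channels to zero on these voxels changes the output at $p$ by at most $\Lambda D/H$.

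After this change the two outputs are equal, by locality and Appendix B.2. Before it, they differ by at least $1/2$. Thus $2\Lambda D/H\ge1/2$. $\square$

### B.7 Proof of Corollary 6

Necessity is Theorem 1 with $r=1$. For sufficiency, we apply the rank-one expansion of [6, 7] to the network of Appendix B.1.

Store signed numbers as pairs $\sigma(t),\sigma(-t)$, and pad with identity steps and layers. Each layer then becomes a fixed number $C'$ of steps $\xi\mapsto\sigma(B\xi+b)$ with $q=O(w)$ outputs. In the first step of a layer, $\xi$ is either the input patch, or the voxel's features together with their nine line sums. In the other steps, $\xi$ is the voxel's features alone. We choose $q$ so that $\xi$ always has dimension $n\le10q$.

We realize each step by one frozen step of the same kind followed by one frozen $1\times1$ step. The input convolution is treated in the same way, after giving it generic weights. Suppose the current features occupy the first $q$ channels and the other channels are zero.

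The first frozen convolution computes $\langle\alpha_j,\xi\rangle$ for $j=1,\dots,M$. Let $p_j\in\mathbb R^q$ be the first $q$ entries of column $j$ of the second convolution.

If $M\ge10q^2$, the matrices $p_j\alpha_j^\top$ span $\mathbb R^{q\times n}$ for almost all weights. Indeed, the determinant formed from the first $qn$ of them is a polynomial in the weights. It is nonzero when $(p_j,\alpha_j)$ runs through all pairs of standard basis vectors. The union of these finitely many exceptional sets is null and does not depend on the target.

Choose the first normalization scales $\gamma_j$ so that
$$\sum_j\gamma_j\,p_j\alpha_j^\top=B.$$
Choose its shifts $\beta_j$ large enough that the first ReLU acts as the identity on the bounded features. The first $q$ outputs of the second convolution are then $B\xi+\sum_j\beta_jp_j$. The second normalization replaces this constant by $b$ and sets all other channels to zero. Its ReLU outputs $\sigma(B\xi+b)$, as required.

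This uses $C=2C'-1$ pointwise convolutions per layer. Further identity padding makes $C$ large enough that $Cw^2\ge10q^2$. The output layer reads off $h_L$. $\square$
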